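# Hierarchical Multi-Task Learning: Optimal Rates Based on a Cascade of Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

A target task is often accompanied by other tasks, some of them close to it and some remote. Zweig and Weinshall modeled this situation by nested groups of domain transformations. They bounded the error of a learning cascade by the sum of the errors of its levels, under two assumptions called transformation-multiplicativity and indifference.

We give a cascade that needs neither assumption, and whose errors under label noise add in squares. With $L$ levels this saves a factor of up to $L$ in sample size over a level-by-level analysis. The rate is given by an explicit recursion in the dimensions of the levels and the sample sizes of the tasks. We prove a matching lower bound for every hierarchy and every allocation of samples, provided that the number of tasks is at most exponential in the relevant dimensions. The bounds agree up to an absolute constant for finite classes, and up to one logarithm for VC classes.

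## 1. Introduction

Most guarantees for multi-task learning concern two levels: a structure common to all tasks is learned first, and is then adapted to one task. Here we study hierarchies of arbitrary depth. We ask how errors accumulate along the hierarchy, and how much each task can contribute to the target.

The two-level theory begins with (Baxter, 2000). (Ben-David and Borbely, 2008) obtained guarantees for an individual task when tasks are related by a group of transformations. For shared representations, later work gives VC characterizations (Aliakbarpour et al., 2024), rates that improve when the best error is small (Watkins et al., 2023), and minimax rates for subspace estimation (Cai et al., 2026). Deeper structures have been analyzed for hierarchical priors (Huggins and Tenenbaum, 2015) and for networks with shared modules (Li and Oymak, 2023).

Our starting point is (Zweig and Weinshall, 2013), which extends the transformation model to levels $0,\dots,L$. Its Theorem 3 concerns the cascade CMT-ERM, which selects one hypothesis per level. Assuming transformation-multiplicativity and indifference, it states an excess error of $2\sum_l\epsilon_l$. Here $\epsilon_l$ is, up to logarithms, the dimension searched at level $l$ divided by the pooled sample size of that level. With noisy labels this has to be read as $\sum_l\sqrt{\epsilon_l}$, since for trivial groups both assumptions hold and the problem is ordinary agnostic learning. A sum of square roots also results from applying the two-level analysis to each level of IMT-ERM, the iterative paradigm of the same paper.

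In this work we prove, without either assumption, an excess error of order

$$\sqrt{\nu R}+R,\qquad\text{where } R\le\sum_l\epsilon_l ,$$

up to a confidence term and, for infinite classes, a logarithm. Here $\nu$ is the best error in the class and $R$ is defined by a recursion. We also prove that $R$ is the correct rate. Our dimensions include the cost of the unknown transformations of the individual tasks, which the bound for CMT-ERM does not count. We show that this cost is unavoidable once the assumptions are dropped.

Our cascade passes a distribution over hypotheses from one level to the next. It is evaluated by a logarithmic loss, which is converted to classification error only once, at the end. The closest ideas are the nested exponential weights of (Alquier et al., 2017) and the observation of (Riou et al., 2023) that a log-partition loss admits fast rates at the upper of two levels. We also use progressive mixtures (Yang, 2000; Catoni, 2004), covers built from unlabeled data (Alon et al., 2019), and the principle that a private selection cannot overfit (Dwork et al., 2015). The lower bound uses the comparison of noise with erasures from (Polyanskiy and Wu, 2017).

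Section 2 defines the rate and the cascade. Section 3 analyzes one stage (Theorem 1), and Section 4 derives the guarantee for the whole hierarchy (Theorem 2). Section 5 proves optimality (Theorem 3), and Section 6 evaluates the rate in two examples.

## 2. Hierarchical Multi-Task Setting

We recall the model in Section 2.1, measure its complexity in Section 2.2, and describe the learner in Section 2.3. Throughout, $c$ and $C$ denote positive absolute constants, $[n]=\{1,\dots,n\}$, and the usual measurability conventions apply.

### 2.1. Task Relatedness Background

Task $i\in[n]$ is a distribution $P_i$ on $\mathcal X\times\{0,1\}$, from which the learner receives $m_i\ge1$ examples. All examples are independent. Task 1 is the target and the others are sources. We write $Er(h)=P_1(h(x)\ne y)$ and $\nu=\inf_{h\in\mathbb H}Er(h)$. For a distribution $\pi$ on $\mathbb H$, $Er(\pi)$ is the mean of $Er(h)$.

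We need only the following part of the hierarchical decomposition of (Zweig and Weinshall, 2013).

**Definition 1** A *hierarchy* consists of task sets $[n]=\mathcal T_0\supseteq\dots\supseteq\mathcal T_L=\{1\}$ and groups $\mathcal F_0\supseteq\dots\supseteq\mathcal F_L=\{\mathrm{id}\}$ of bijections of $\mathcal X$, such that:

1. $h\circ f\in\mathbb H$ for all $h\in\mathbb H$ and $f\in\mathcal F_0$.
2. For each $i\in\mathcal T_l$ there is $f\in\mathcal F_l$ such that $(x,y)\sim P_i$ implies $(f(x),y)\sim P_1$.

The learner knows the sets and the groups. The original definition also includes shared groups $\mathcal G_l$ with $\mathcal F_{l-1}=\mathcal G_l\circ\mathcal F_l$, which our learner does not use.

Put $[h]_0=\mathbb H$, and $[h]_l=\{h\circ f:f\in\mathcal F_{l-1}\}$ for $1\le l\le L+1$. This is the search space on entering level $l$, and $[h]_{L+1}=\{h\}$. Let $l_i$ be the number of sets $\mathcal T_l$ that contain $i$. Thus $i\in\mathcal T_l$ iff $l_i>l$, and task $i$ is carried to the target by an unknown $f_i\in\mathcal F_{l_i-1}$.

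### 2.2. Hierarchical Complexity

As in the two-level theory, we measure the complexity of fitting several tasks jointly. For $U\subseteq\mathcal T_l$ define a class of functions on $U\times\mathcal X$ by

$$\mathbb J_l(h,U)=\{(i,x)\mapsto g(f'_i(x)):\ g\in[h]_l,\ f'_i\in\mathcal F_{l_i-1}\}.$$

**Definition 2** Let $V_0\ge\dots\ge V_L\ge1$ be integers, $V_{L+1}=0$, and $v_i=V_{l_i}$. The sequence is a *dimension profile* if for all $l\le L$, $h\in\mathbb H$ and $U\subseteq\mathcal T_l$,

$$VCdim(\mathbb J_l(h,U))\le V_l+\sum_{i\in U}v_i .$$

It is a *counting profile* if $|[h]_l|\le2^{V_l}$ for all $h$ and $l$.

A counting profile is a dimension profile, because it gives $|\mathbb J_l(h,U)|\le2^{V_l+\sum_Uv_i}$. Every class of finite VC-dimension has the constant profile $\max(1,VCdim(\mathbb H))$, and our results hold for whichever profile is best.

In parametric models a profile counts parameters. Suppose hypotheses have $p_0$ real parameters and elements of $\mathcal F_{l-1}$ have $p_l$, where $p_0\ge\dots\ge p_L\ge1$. If the composed predictions are signs of polynomials of bounded degree in these parameters, the sign-pattern bound of (Warren, 1968) gives $V_l=O(p_l)$.

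**Definition 3** Put $R_{L+1}=0$. For $l=L,\dots,0$ let $R_l$ be the unique solution of

$$\sum_{i\in\mathcal T_l}m_i(R_l-t_i)_+=V_l,\qquad\text{where }t_i=R_{l_i}+\frac{v_i}{m_i}.\tag{1}$$

The *rate* of the hierarchy is $R=R_0$.

One may think of a vessel being filled. When the water reaches height $v_i$, task $i$ spends time $v_i/m_i$ on its own transformation, and then pours at speed $m_i$. The rate is the time at which the water reaches $V_0$. Write $W(t)=\sum_{i=1}^nm_i(t-t_i)_+$ and $N_l=\sum_{i\in\mathcal T_l}m_i$. Since $t_1=0$, $W$ is strictly increasing for $t\ge0$.

**Lemma 1** We have $R_l\ge R_{l+1}$ and $W(R_l)=V_l$. The rate is nondecreasing in each $V_l$ and nonincreasing in each $m_i$. Multiplying all $V_l$ by $a$ and all $m_i$ by $b$ multiplies it by $a/b$. Moreover,

$$\sum_{l=0}^L\frac{V_l-V_{l+1}}{N_l}\ \le\ R\ \le\ \sum_{l=0}^L\epsilon_l,\qquad\text{where }\epsilon_l=\frac{V_l+\sum_{i\in\mathcal T_l}v_i}{N_l}.\tag{2}$$

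*Proof.* Sources in $\mathcal T_l\setminus\mathcal T_{l+1}$ have $t_i>R_{l+1}$. Hence the left side of (1), evaluated at $R_{l+1}$, equals $V_{l+1}\le V_l$, and so $R_l\ge R_{l+1}$. Tasks outside $\mathcal T_l$ then have $t_i>R_l$, so $W(R_l)=V_l$. Monotonicity and scaling follow by downward induction, writing the summands as $(m_i(R_l-R_{l_i})-v_i)_+$.

The slope of $W$ on $[0,R_l]$ is at most $N_l$, so $R_l-R_{l+1}\ge(V_l-V_{l+1})/N_l$. Dropping the positive parts in (1) and using $R_{l_i}\le R_{l+1}$ gives $R_l-R_{l+1}\le\epsilon_l$. Sum over $l$. ∎

### 2.3. Learning Paradigm - the Mixture Cascade

Until the proof of Theorem 2 we assume that $V_0,\dots,V_L$ are powers of 4. We also assume that each task has $m_i$ *positions*, each holding one labeled example and one independent unlabeled example.

We first arrange the tasks so that no example is used twice. Sort them by $t_i$ and let $B_1=\{1\}$. Write $M_k=\sum_{i\in B_k}m_i$, and let $B_{k+1}$ be the shortest next run of tasks with $M_{k+1}\ge M_1+\dots+M_k$. This gives *batches* $B_1,\dots,B_K$ and possibly an unused remainder. Let $\tau_k=\max_{i\in B_k}t_i$. For $l\le L$, let $k(l)$ be the largest $k$ with $\tau_k\le R_l$.

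**Lemma 2**

1. $M_k\ge2^{k-j-1}M_j$ for $k>j$.
2. If $i\in B_{k(l)}$, then $i\in\mathcal T_l$, $v_i\le V_l/4$ and $v_i/m_i\le R_l-R_{l_i}$. If also $i\ne1$, then $k(l_i)<k(l)$.
3. For any set of levels with distinct values $k(l)$, the sum of $V_l/M_{k(l)}$ is at most $12R$.

*Proof.* The partial sums of the $M_k$ at least double, which gives part 1. Part 2 is immediate for the target. For a source, $R_{l_i}<t_i\le\tau_{k(l)}\le R_l$. Thus $v_i=W(R_{l_i})<V_l$ and $\tau_{k(l_i)}<\tau_{k(l)}$, and part 2 follows.

For part 3 let $I_j=[\tau_j,\tau_{j+1})\cap[0,R]$, with $\tau_{K+1}=\infty$. The tasks that contribute to $W$ on $I_j$ belong to $B_1,\dots,B_j$ or to an incomplete next batch. The slope there is therefore at most $2(M_1+\dots+M_j)\le4M_j$, and $V_l\le4\sum_{j\le k(l)}M_j|I_j|$. Finally, $\sum_{k\ge j}M_j/M_k\le3$ by part 1. ∎

Let $\ell_l(h,S)$ be the least number of mistakes made on a sample $S$ by a member of $[h]_l$.

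**Definition 4** The *mixture cascade* has a parameter $0<\eta\le1/5$. Its state $(l,r,\pi)$ consists of a level, a sample size and a finitely supported distribution on $\mathbb H$. It starts with $l=0$, $r=M_{k(0)}$ and any point mass $\pi$. While $l\le L$ it performs the following *stage*.

1. List the positions of $B_{k(l)}$ task by task. Mark off $\lfloor M_{k(l)}/r\rfloor$ disjoint *windows* of $r$ consecutive positions, and choose one uniformly. Let $U$ be its tasks, $S$ its labeled sample and $S'$ its unlabeled sample.
2. For each $h$ in the support of $\pi$, form a list $\mathcal C(h)$. For every pattern of $\mathbb J_l(h,U)$ on $S'$, the list contains one $g\in[h]_l$ that produces this pattern with suitable $f'_i$, chosen by a fixed rule. Let $\pi'$ be the law of a uniform member of $\mathcal C(h)$ when $h\sim\pi$.
3. Cut $S$ into as few *blocks* $S_1,S_2,\dots$ as possible, each from a single task. A block from source $i$ has size at most $M_{k(l_i)}$, and a block from the target has size 1. Put $r_j=|S_j|$, and $l(j)=l_i$ if $S_j$ comes from task $i$.
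4. Set $\pi_j(g)\propto\pi'(g)\exp\big(-\eta\sum_{u<j}\ell_{l(u)}(g,S_u)\big)$. Move to the state $(l(j),r_j,\pi_j)$ with probability $r_j/r$.

The output $\bar\pi$ is the average of the final distribution over all choices of windows and blocks.

By Lemma 2, the level increases and the batch index decreases at every stage. The last stage uses $B_1$ and ends with $l=L+1$ and $r=1$. The choices of windows and blocks do not depend on the data.

## 3. A Single Stage of the Cascade

In this section we attach a potential to each state. We prove a stability property in Section 3.2, and use it in Section 3.3 to show that a stage increases the potential by little.

### 3.1. The Potential

We fix $\Lambda\ge1$ and $\lambda\ge0$ such that, with $v=V_l+\sum_{i\in U}v_i$, the class $\mathbb J_l(h,U)$ has at most $e^{\Gamma(v,r)}$ patterns on $2r$ points, where

$$\Gamma(v,r)=\Lambda v+2\lambda r .$$

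For a counting profile take $\Lambda=1$ and $\lambda=0$. In general any $\Lambda\ge1$ works with $\lambda=e^{-\Lambda}$, by Sauer's lemma and $\sum_{j\le v}\binom{2r}j\le\lambda^{-v}(1+\lambda)^{2r}$. Taking $U=\{1\}$ shows that $[h]_l$ has at most $e^{\Gamma(V_l,r)}$ patterns. This also holds for $l=L+1$.

**Definition 5** For a state $(l,r,\pi)$ and a sample $S$ of size $r$, put

$$\phi_l(\pi,S)=-\frac1\eta\log\sum_h\pi(h)e^{-\eta\ell_l(h,S)},\qquad Y=\phi_l(\pi,S)+\Gamma(V_l,r).$$

The *potential* of the state is $\Psi=\frac1r\,\mathbb E_{S\sim P_1^r}Y$.

Define the posterior $q_S(h)=\pi(h)\exp(\eta\phi_l(\pi,S)-\eta\ell_l(h,S))$, and let $h_S\in[h]_l$ attain $\ell_l(h,S)$. Jensen's inequality gives, for any real numbers $a_h$,

$$-\frac1\eta\log\sum_h\pi(h)e^{-\eta(\ell_l(h,S)+a_h)}\le\phi_l(\pi,S)+\mathbb E_{h\sim q_S}a_h.\tag{3}$$

Taking $a_h=-\ell_l(h,S)$ shows that $\mathbb E_{q_S}\ell_l(h,S)\le\phi_l(\pi,S)$.

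### 3.2. The Property of Stability

Call a random sample *stable* if it has a positive density with respect to $P_1^r$ that changes by a factor of at most 2 when one example is replaced.

Replacing one example changes $\ell_l$ and $\phi_l$ by at most 1. Suppose $S$ is drawn with density proportional to $e^{\theta Y}$, where $|\theta|\le1/5$, and then $h\sim q_S$. Given $h$, the density of $S$ is proportional to $\exp((\theta+\eta)\phi_l-\eta\ell_l)$. Since $e^{3/5}<2$, *the sample $S$ is stable given $h$*. We may therefore symmetrize within $[h]_l$ without paying for the selection of $h$.

**Lemma 3** Let $S$ be stable and let $S'\sim P_1^r$ be independent of it. Consider a family of Boolean functions $\chi$ of a position and an example, with at most $N$ restrictions to any double sample. Write $\chi(S)$ for the sum of $\chi$ over $S$. Then

$$\mathbb E\sup_\chi e^{\chi(S')/4-\chi(S)}\le N,$$

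and the same holds with $S$ and $S'$ exchanged.

*Proof.* Condition on the unordered pair of examples at each position. Given all other orientations, each orientation of a pair has probability in $[1/3,2/3]$. The same is then true given only the preceding orientations. For a fixed restriction, the factor contributed by each successive pair has conditional mean at most

$$\max\{1,\ e^{-3/4},\ \tfrac23e^{1/4}+\tfrac13e^{-1}\}=1 .$$

Sum over the restrictions. ∎

**Lemma 4** For every state, $S\sim P_1^r$ and $|\theta|<1/5$,

$$\log\mathbb Ee^{\theta Y}\le\frac{\theta\,r\Psi}{1-5\theta}.$$

*Proof.* We use the entropy method (Boucheron et al., 2013). Write $\mathrm{Ent}\,Z=\mathbb EZ\log Z-\mathbb EZ\log\mathbb EZ$. For a positive function $Z$ of independent variables, $\mathrm{Ent}\,Z$ is at most the sum of its expected entropies in the individual variables. By Jensen's inequality, each such entropy of $e^{\theta Y}$ is at most the corresponding conditional covariance of $\theta Y$ and $e^{\theta Y}$.

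Let $S'$ be an independent sample, and let $\Delta_j\in[0,1]$ be the positive part of the change in $Y$ when example $j$ is replaced by that of $S'$. Expressing the covariances by independent copies gives

$$\mathrm{Ent}\,e^{\theta Y}\le\sum_j\mathbb E\big[e^{\theta Y}\theta\Delta_j(e^{\theta\Delta_j}-1)\big]\le\tfrac54\theta^2\,\mathbb E\Big[e^{\theta Y}\sum_j\Delta_j\Big].$$

By (3), $\sum_j\Delta_j$ is at most the mean, over $h\sim q_S$, of the number of mistakes of $h_S$ on $S'$. Let $\mathbb E_\theta$ denote expectation when $S$ has density proportional to $e^{\theta Y}$. Apply Lemma 3, given $h$, to the mistake indicators of $[h]_l$. With Jensen's inequality it yields

$$\mathbb E_\theta\sum_j\Delta_j\le4\,\mathbb E_\theta\big[\ell_l(h,S)+\Gamma(V_l,r)\big]\le4\,\mathbb E_\theta Y .$$

Thus $G(\theta)=\log\mathbb Ee^{\theta Y}$ satisfies $\theta G'-G\le5\theta^2G'$. So $G(\theta)(1-5\theta)/\theta$ is nonincreasing, and its limit at 0 is $\mathbb EY=r\Psi$. The claim follows for both signs of $\theta$. ∎

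### 3.3. The Single-Stage Guarantee

Define the *cost* of a window by

$$\kappa=\lambda+\frac\Lambda r\Big(V_l+\sum_{i\in U}v_i+\sum_jV_{l(j)}\Big).$$

**Theorem 1** Fix a state $(l,r,\pi)$ with potential $\Psi$, where $l\le L$ and $r\le M_{k(l)}$. Let $\Psi'$ and $\bar\kappa$ be the next potential and the cost, averaged over the choice of window and block. For $0<\theta\le1/10$,

$$\mathbb E\exp\Big(\frac{\theta M_{k(l)}}{10}\Big[\Psi'-(1+20\theta)\Psi-\frac{9\bar\kappa}\eta\Big]\Big)\le1,$$

where the expectation is over the data of $B_{k(l)}$.

*Proof.* Fix a window. For the analysis, apply the unknown $f_i$ to every example of task $i$. Since $f_i$ belongs to the group $\mathcal F_{l_i-1}$, this changes neither the block losses nor the set of patterns that a given $g$ can produce on $S'$. We may thus take $S$ and $S'$ to be independent samples from $P_1^r$. Put $\Gamma=\Gamma(V_l+\sum_Uv_i,r)$.

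Let $A_h$ be the largest number of disagreements on $S$ between two members of $\mathbb J_l(h,U)$ that agree on $S'$. The function $(i,x)\mapsto h_S(x)$ belongs to $\mathbb J_l(h,U)$. The member $g\in\mathcal C(h)$ chosen for its pattern on $S'$ therefore satisfies

$$\sum_j\ell_{l(j)}(g,S_j)\le\ell_l(h,S)+A_h .$$

The normalizing constants in Step 4 telescope. Using $|\mathcal C(h)|\le e^\Gamma$ and (3), we obtain

$$\sum_j\phi_{l(j)}(\pi_j,S_j)=-\frac1\eta\log\sum_g\pi'(g)e^{-\eta\sum_j\ell_{l(j)}(g,S_j)}\le\phi_l(\pi,S)+\bar A+\frac\Gamma\eta,\tag{4}$$

where $\bar A=\mathbb E_{q_S}A_h$.

Let $\Psi_j$ be the potential of $(l(j),r_j,\pi_j)$, and let $Y_j$ be the variable of Definition 5 for this state and the sample $S_j$. Consider

$$\alpha_1=\sum_j\Big(\frac{r_j\Psi_j}{1+5\theta}-Y_j\Big),\qquad\alpha_2=Y-\frac{r\Psi}{1-5\theta},\qquad\alpha_3=\bar A-8\Gamma .$$

Each of these satisfies $\mathbb Ee^{\theta\alpha}\le1$:

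- For $\alpha_1$, apply Lemma 4 with $-\theta$ to the blocks in turn. This is allowed because $\pi_j$ depends only on $S'$ and the earlier blocks.
- For $\alpha_2$, apply Lemma 4 directly.
- For $\alpha_3$, draw $h\sim q_S$ and apply Lemma 3, given $h$, to the disagreement indicators of pairs in $\mathbb J_l(h,U)$. It gives $\mathbb Ee^{A_h/4}\le e^{2\Gamma}$, and Jensen's inequality does the rest.

Hölder's inequality now gives $\mathbb Ee^{\theta(\alpha_1+\alpha_2+\alpha_3)/3}\le1$. Since $\eta\le1/5$,

$$(8+1/\eta)\Gamma+\sum_j\Gamma(V_{l(j)},r_j)\le6r\kappa/\eta .$$

Also $(1+5\theta)/(1-5\theta)\le1+20\theta$ and $\Psi\ge0$. Together with (4), these facts show that

$$X=\sum_j\frac{r_j}r\Psi_j-(1+20\theta)\Psi-\frac{9\kappa}\eta$$

satisfies $rX\le(1+5\theta)(\alpha_1+\alpha_2+\alpha_3)$. As $3(1+5\theta)\le5$, we get $\mathbb Ee^{\theta rX/5}\le1$.

The variables $X$ of different windows are independent, and the windows cover at least half of the batch. Multiplying the bounds and applying Jensen's inequality proves the theorem. ∎

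## 4. Multi-Task Cascade Generalization

We now pass from one stage to the whole hierarchy. First we show that the costs add up to the rate of Definition 3.

**Lemma 5** The expected total cost of all stages is at most $66\Lambda R+\lambda(L+1)$.

*Proof.* Let $\Sigma_1$ and $\Sigma_2$ be the expected sums over the stages of $V_l/r$ and of $\sum_{i\in U}v_i/r$. Suppose a window holds $p_i$ positions of task $i$, so that the next block comes from this task with probability $p_i/r$. Counting blocks gives

$$\frac1r\sum_jV_{l(j)}\le\frac1r\sum_{i\in U}v_i+\sum_{i\in U,\,i\ne1}\frac{p_i}r\,\frac{V_{l_i}}{M_{k(l_i)}} .$$

The left side is the conditional mean of $V_l/r$ at the next state. Sum over the stages and add the initial value $V_0/M_{k(0)}$. By part 3 of Lemma 2, $\Sigma_1\le\Sigma_2+12R$.

At most two tasks lie only partly inside a window. By part 2 of Lemma 2,

$$\frac1r\sum_{i\in U}v_i\le\frac{V_l}{2r}+\sum_{i\in U}\frac{p_i}r(R_l-R_{l_i}).$$

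The last sum is the expected decrease of $R_l$, so $\Sigma_2\le\Sigma_1/2+R$. Hence $\Sigma_1\le26R$ and $\Sigma_2\le14R$. There are at most $L+1$ stages, so the expected cost is at most $\Lambda(2\Sigma_1+\Sigma_2)+\lambda(L+1)$. ∎

**Lemma 6** With probability at least $1-\delta$,

$$Er(\bar\pi)\le(1+C\eta)\nu+\frac C\eta\Big(\Lambda R+\lambda(L+1)+\frac{\log(2/\delta)}{m_1}\Big).$$

*Proof.* Visit the batches in the order $K,\dots,1$, leaving the state unchanged at a batch that is not used. Let $\bar\Psi_k$ be the potential just before batch $k$, and $\bar\Psi_0$ the final potential. Let $\bar\kappa_k$ be the cost at batch $k$, or zero if it is not used. All of these are averaged over the choices of windows and blocks.

Put $\theta_k=\eta2^{-k/2}/2$. Given the earlier choices, the state before batch $k$ is independent of the data of $B_k$. The inequality of Theorem 1 therefore applies, and it holds trivially if the batch is not used. By convexity it survives averaging over the earlier choices. Markov's inequality shows that, with probability at least $1-\delta$, for all $k$,

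$$\bar\Psi_{k-1}\le(1+20\theta_k)\bar\Psi_k+\frac{9\bar\kappa_k}\eta+\frac{10\log(2^k/\delta)}{\theta_kM_k}.\tag{5}$$

We have $\prod_k(1+20\theta_k)\le1+C\eta$. Since $M_k\ge2^{k-2}m_1$, the last terms of (5) sum to at most $C\log(2/\delta)/(\eta m_1)$. The costs are bounded by Lemma 5.

At the initial state, $\phi_0$ is the least number of mistakes in $\mathbb H$. Hence $\bar\Psi_K\le\nu+12\Lambda R+2\lambda$, by Lemma 2. At a final state, if $p$ is the $\pi$-probability of a mistake on a single example, then

$$\phi_{L+1}=-\frac1\eta\log\big(1-(1-e^{-\eta})p\big)\ge(1-\eta/2)\,p .$$

So $\bar\Psi_0\ge(1-\eta/2)Er(\bar\pi)$. Iterating (5) completes the proof. ∎

We can now state the main result. It concerns the original data, with $m_i$ labeled examples from task $i$ and no other examples.

**Theorem 2** Consider any hierarchy, any dimension profile and any sample sizes, with rate $R$. Let $\Lambda=\log(e+(L+1)/R)$, or $\Lambda=1$ for a counting profile. For $0<\delta<1$ put

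$$\epsilon=\Lambda R+\frac{\log(2/\delta)}{m_1}.$$

There is a learner, which does not know $\nu$, whose output $h^\diamond\in\mathbb H$ satisfies with probability at least $1-\delta$

$$Er(h^\diamond)\le\nu+C\big(\sqrt{\nu\epsilon}+\epsilon\big).$$

*Proof.* We may assume $R<1/6$. Then $m_1>6$, because $R\ge R_L\ge1/m_1$. Sources with $m_i<6$ have $t_i>R$, and can be discarded without changing $R$. Round the profile up to powers of 4, and take six disjoint parts of size $\lfloor m_i/6\rfloor\ge m_i/12$ from each sample. By Lemma 1, the rate for the rounded profile and one part is at most $48R$. Keep $\Lambda$ as in the statement, so that $\lambda(L+1)\le R$. Lemma 6 now applies to any two parts, with its parenthesis bounded by $C\epsilon$.

Run the cascade on parts 1 and 2 with $\eta=1/5$. The error of its output lies between $\nu$ and $C(\nu+\epsilon)$. Let $\hat\nu$ be $\epsilon$ plus its empirical error on part 3 of the target sample. By Bernstein's inequality, $c(\nu+\epsilon)\le\hat\nu\le C(\nu+\epsilon)$.

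Run the cascade again on parts 4 and 5 with $\eta=\frac15\sqrt{\epsilon/\hat\nu}$. Its output satisfies $Er(\bar\pi)-\nu\le C\sqrt{\epsilon(\nu+\epsilon)}$.

Draw $\lceil\log_2(2/\delta)\rceil$ hypotheses from $\bar\pi$. Their excess errors are nonnegative, so by Markov's inequality one of them is at most twice the mean, except with probability $\delta$. Return the candidate with the fewest mistakes on part 6 of the target sample. By Bernstein's inequality and a union bound, each candidate $h$ has empirical error within $C(\sqrt{Er(h)\epsilon}+\epsilon)$ of $Er(h)$. This gives the stated bound.

The five steps fail with total probability at most $5\delta$. Replace $\delta$ by $\delta/5$. ∎

By (2), Theorem 2 replaces the sum $\sum_l\sqrt{\epsilon_l}$ by $\sqrt{\Lambda\sum_l\epsilon_l}$. The confidence term is paid once, whatever the depth.

When the assumptions of (Zweig and Weinshall, 2013) do hold, CMT-ERM may profit from its smaller dimensions. That advantage can be kept by training it on the first five parts and adding its output to the final list of candidates. The selected hypothesis then has the better of the two guarantees, up to the validation error on part 6. The same applies to IMT-ERM.

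## 5. Cascade Optimality

In Section 5.1 we show that the rate $R$ cannot be improved. In Section 5.2 we show that the joint classes of Definition 2 cannot be replaced by single-task classes.

### 5.1. A Matching Lower Bound

Given $V_0\ge\dots\ge V_L$, the *parity hierarchy* has domain $\mathbb F_2^{V_0}\times\mathbb F_2$, with hypotheses and transformations

$$h_w(x,s)=s+\langle w,x\rangle,\qquad f_u(x,s)=(x,s+\langle u,x\rangle).$$

The group $\mathcal F_{l-1}$ consists of the $f_u$ with $u$ supported on $[V_l]$. Since $h_w\circ f_u=h_{w+u}$, the $V_l$ form a counting profile. Let $\mathcal G_l$ consist of the $f_u$ with $u$ supported on $(V_{l+1},V_l]$. Then we have a decomposition in the full sense of (Zweig and Weinshall, 2013), whose shared classes have VC-dimension $V_l-V_{l+1}$.

**Theorem 3** There are absolute constants $c,C_0>0$ with the following property. Take any task sets with $L\ge1$, any sample sizes, and integers $V_0\ge\dots\ge V_L$ with $V_l\ge C_0\log(2|\mathcal T_{l-1}|)$ for $1\le l\le L$. Let $\nu_0\in[0,1]$ and $0<\delta\le1/50$, and suppose $\epsilon=R+\log(2/\delta)/m_1\le1$. For every learner, proper or not, there are tasks in the parity hierarchy with $\nu\le\nu_0$ on which, with probability at least $\delta$,

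$$Er(h^\diamond)\ge\nu+c\big(\sqrt{\nu_0\epsilon}+\epsilon\big).$$

*Proof.* Round the $V_l$ down to powers of 4. This restricts the family of problems and loses at most a factor 4 in $R$. From now on all notation refers to the rounded values. Let $D_1<\dots<D_J$ be the distinct values among $V_0,\dots,V_L$. Put $\rho_a=W^{-1}(D_a)$ and $\rho_0=0$, so that $\rho_J=R$.

*The tasks.* Let $\gamma=\sqrt{R/(R+\nu_0)}$. An example has *type* $a\in[J]$ with probability $(\rho_a-\rho_{a-1})/(25\gamma^2)$, and type 0 otherwise. The probabilities of the positive types sum to $(R+\nu_0)/25\le1$. For type $a\ge1$, $x$ is uniform among vectors supported on $[D_a/2]$. For type 0, $x=0$. The bit $s$ is uniform. Task $i$ labels the example by $h_{w_i}$, and for positive types the label is flipped with probability $(1-\gamma)/2$.

Choose $(w_1,\dots,w_n)$ uniformly, subject to $w_i=w_1$ outside $[v_i]$. The map $f_{w_i+w_1}$ carries task $i$ to the target, so Definition 1 holds. The hypothesis $h_{w_1}$ is optimal, and $\nu\le(R+\nu_0)(1-\gamma^2)=\nu_0$.

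*From noise to erasures.* Fix the types and the unlabeled points, including a test point, and let $\beta$ be the value of $h_{w_1}$ at the test point. We use the strong data-processing inequality for the binary symmetric channel (Ahlswede and Gács, 1976): if $y'$ is a bit $y$ flipped independently with probability $(1-\gamma)/2$, then $I(\beta;y')\le\gamma^2I(\beta;y)$.

The right side is exactly the information obtained if $y$ is revealed with probability $\gamma^2$ and erased otherwise. Apply this to one training label at a time, conditionally on the other observations. It follows that the conditional entropy of $\beta$ is at least its value in the erasure model. In that model each example is revealed with type $a$ with probability $(\rho_a-\rho_{a-1})/25$, and each revealed example gives one linear equation on $w_i$.

*An invisible perturbation.* Let $Z_a$ be the set of coordinates $(D_a/4,D_a/2]$. We claim that with probability at least $1/2$ the following holds for every $a$. There is a perturbation of $(w_1,\dots,w_n)$ that respects the constraints, preserves all revealed equations, and changes $w_1$ on $Z_a$.

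We perturb $w_1$ by a vector $\Delta$ supported on $\bigcup_bZ_b$. We perturb source $i$ by $\Delta$ outside $[v_i]$, by zero on $[v_i/2]$, and by a free vector $\mu_i$ on $(v_i/2,v_i]$. Its equations of types $b$ with $D_b\le v_i$ are then preserved automatically. Order its other revealed examples by increasing type. Call the first $v_i/4$ of them *masked* and the rest *exposed*. All revealed examples of the target are exposed.

We first count the exposed examples of a type $b$. Let $X_i$ be the number of revealed examples of task $i$ whose type $a$ satisfies $v_i<D_a\le D_b$. Put $\omega_i=m_i(\rho_b-t_i)_+$, so that $\sum_i\omega_i=D_b$. The $X_i$ are independent binomials, with means

$$m_i(\rho_b-R_{l_i})_+/25\le(v_i+\omega_i)/25 .$$

Therefore $\mathbb E2^{X_i}\le2^{(v_i+\omega_i)/16}$. For a source this implies

$$\mathbb E2^{(X_i-v_i/4)_+}\le1+2^{-v_i/4}\,\mathbb E2^{X_i}\le(1+2^{-v_i/8})\,2^{\omega_i/16}.$$

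The number of exposed examples of type $b$ is at most $\sum_i(X_i-v_i/4)_+$. By Markov's inequality it exceeds $D_b/8$ with probability at most $e^\zeta2^{-D_b/16}$, where $\zeta=\sum_{i\ne1}2^{-v_i/8}$.

Recall that $p$ independent uniform vectors in $\mathbb F_2^q$ are linearly dependent with probability at most $2^{p-q}$. So the masked vectors of source $i$ are linearly independent on $(v_i/2,v_i]$, except with probability $2^{-v_i/4}$. In that case solve the masked equations for $\mu_i$, using a right inverse determined by the masked vectors. This expresses $\mu_i$ linearly in $\Delta$, using only the sets $Z_b$ up to the largest masked type.

Substitute into the exposed equations. Because of the ordering, an exposed equation of type $b$ involves only $Z_1,\dots,Z_b$. Its coefficient vector on $Z_b$ is the restriction of its own $x$ to $Z_b$, plus a function of the masked vectors and of other coordinates of $x$. Given the types, the erasures and the masked vectors, these coefficient vectors are thus independent and uniform. If there are at most $D_b/8$ of them, they are linearly independent except with probability $2^{-D_b/8}$.

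When all these events hold, set $\Delta=0$ below $Z_a$. Choose a nonzero solution on $Z_a$, which exists because $|Z_a|=D_a/4$. Then solve for $Z_{a+1},\dots,Z_J$ in turn. The probability of failure is at most

$$\zeta+(e^\zeta+1)\sum_b2^{-D_b/16}.$$

By hypothesis, at most $e^{4D_b/C_0}$ sources have $v_i=D_b$, and $D_1\ge(C_0\log2)/4$. For large $C_0$ the failure probability is below $1/2$, which proves the claim.

*The error.* For an independent test point of type $a$, the perturbation changes $\beta$ with probability $1/2$. When it does, $\beta$ is uniform given the revealed equations. The conditional entropy of $\beta$ is therefore at least $1/4$ bit in both models. By Fano's inequality, $h^\diamond$ disagrees with $h_{w_1}$ on a test point of type $a$ with probability at least $1/25$.

Let $Q\in[0,1]$ be the rate at which the trained $h^\diamond$ disagrees with $h_{w_1}$ on points of positive type. Then $\mathbb EQ\ge1/25$, so $Q\ge1/50$ with probability at least $1/50$. This remains true for some fixed $(w_1,\dots,w_n)$. The excess error is at least

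$$\gamma\cdot\frac{R}{25\gamma^2}\cdot Q=\frac Q{25}\sqrt{R(R+\nu_0)} .$$

*The confidence term.* Put $\xi=\log(1/\delta)/m_1$, and now let $\gamma=\sqrt{\xi/(\xi+\nu_0)}$. With probability $(\xi+\nu_0)/25$ let $x$ be the first basis vector $e_1$, with label noise $(1-\gamma)/2$. Otherwise let $x=0$, without noise. Again $\nu\le\nu_0$. Give all sources the parameter 0, and the target either 0 or $e_1$.

The two target distributions have Hellinger affinity at least $1-\xi/25$. So every test errs under one of them with probability at least $\frac14(1-\xi/25)^{2m_1}\ge\frac14\delta^{4/25}\ge\delta$. The two excess errors of any predictor sum to at least $\sqrt{\xi(\xi+\nu_0)}/25$. Taking the larger of the two lower bounds proves the theorem. ∎

### 5.2. The Role of Joint Dimensions

The bound for CMT-ERM involves only VC-dimensions of single-task classes. Without its assumptions these do not suffice, even if every task has many more examples than the dimension of its own class $[h]_1$.

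**Proposition 1** For every $m\ge1$ there are a class $\mathbb H$ and a group $\mathcal F_0$, with $L=1$ and $n=(m+1)^4$ tasks of $m$ examples each, such that $VCdim(\mathbb H)/N_0\le1/m$ and $VCdim([h]_1)\le5$ for all $h$. Yet every learner has expected error at least $2/5$ on some $\mathcal F_0$-related tasks with $\nu=0$.

*Proof.* A *context* $\sigma$ consists of sets $I_1,\dots,I_n\subseteq[n]$ with pairwise intersections of size at most 4, and an index $j_\sigma\in I_1$. Let $E$ be the $\mathbb F_2$-space with basis vectors $u$, $e_\sigma$ and $e_{\sigma,i}$, for all contexts $\sigma$ and all $2\le i\le n$. Take $\mathcal X=[n]\times E$ and $h_z(j,x)=\mathbf 1[x=z_j]$ for $z\in E^n$. Each hypothesis has $n$ positive points, so $VCdim(\mathbb H)\le n$.

Define $w^\sigma\in E^n$ to equal $u$ at $j_\sigma$, zero elsewhere on $I_1$, and $e_\sigma$ outside $I_1$. For $i\ge2$, define $a^{\sigma,i}$ to equal $w^\sigma$ on $I_i$ and $e_{\sigma,i}$ outside $I_i$. Let $A$ be the span of all $a^{\sigma,i}$, and let $\mathcal F_0$ consist of the maps $(j,x)\mapsto(j,x+a_j)$ with $a\in A$.

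A sum of distinct generators that includes $a^{\sigma,i}$ can vanish only on $I_i$. If it includes another $a^{\sigma,i'}$, it can vanish only on $I_i\cap I_{i'}$. If it does not, the coefficient of $e_\sigma$ confines its zeros to $I_i\cap I_1$. Hence distinct members of $[h]_1$ share at most four positive points, and six points cannot be shattered.

Draw $z\in E^n$ and $a^{(2)},\dots,a^{(n)}\in A$ uniformly, and put $a^{(1)}=0$. Task $i$ draws an index $j$ and a label $y$ uniformly, and presents the point $(j,\,z_j+a^{(i)}_j+(1-y)u)$. Let $I_i$ be the set of indices seen in task $i$, where $I_1$ includes the test index $j_\sigma$. Except with probability

$$\frac mn+\binom n2\Big(\frac{(m+1)^2}n\Big)^5\le\frac3{16},$$

these sets form a context and the test index does not occur in the target's training sample. In that case, add $w^\sigma$ to $z$, add $a^{\sigma,i}$ to $a^{(i)}$ for each source, and flip the test label. This preserves the probability measure and everything the learner sees. The expected error is therefore at least $13/32$. ∎

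## 6. Examples

We evaluate the rate for two allocations of samples, at constant confidence.

**Remote tasks with larger samples** Let $V_l=4^{L-l}d$. Let the target have $m$ examples, and let each $\mathcal T_l\setminus\mathcal T_{l+1}$ hold one task with $4^{L-l}m$ examples. Both sides of (2) are of order $(L+1)d/m$. For the parity hierarchy with $d$ larger than an absolute constant, Theorems 2 and 3 show that

$$m=\Theta\big((L+1)\,d/\alpha^2\big)$$

is necessary and sufficient for a small excess error $\alpha$ under arbitrary noise. Summing the errors of the levels asks for order $(L+1)^2d/\alpha^2$ examples. Learning the target alone needs order $4^Ld/\alpha^2$.

**Equal samples** If all $m_i=m$, then

$$R=\Theta\Big(\min_{0\le l\le L}\Big\{\frac{V_0}{m|\mathcal T_l|}+\frac{V_{l+1}}m\Big\}\Big).$$

For the upper bound, $W(t)\ge mt$ gives $R_{l+1}\le V_{l+1}/m$. Thus $t_i\le2V_{l+1}/m$ on $\mathcal T_l$, and $V_0=W(R)\ge N_l(R-2V_{l+1}/m)$. For the lower bound, take the largest $l$ such that $\mathcal T_l$ contains every task with $t_i<R$. Then $V_0\le N_lR$ and $V_{l+1}/m\le R$.

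With equal samples, the best single cut of the chain therefore determines the worst-case rate. In this model, depth improves the order of the rate only when sample sizes differ.

## 7. Summary

We bounded the error of the target task in a hierarchy of transformation-related tasks, without transformation-multiplicativity or indifference. Passing mixtures between the levels makes their errors add in squares under noise. The resulting rate is given by recursion (1), and is optimal for every allocation of samples in the worst case over classes with a given profile.

Three limitations remain. For infinite classes the upper bound carries one logarithm. The lower bound assumes that the number of tasks is at most exponential in the dimensions. Finally, the guarantee is statistical, and we do not claim that the cascade is computationally efficient.
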